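# When Normalization Tunes Asynchronous SGD to Its Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for asynchronous stochastic gradient descent (SGD) shrink the learning rate as the staleness $s$ grows. We show that normalization can make this adjustment automatically. Consider a smooth nonconvex objective that is scale-invariant in every parameter block and has bounded gradient noise. Let the gradient ages be independent and uniform on $\{0,\dots,s-1\}$. Then plain SGD, with one learning rate chosen without knowledge of $s$, attains average squared gradient norm $\tilde O(1/\sqrt T+s/T)$ for every $s\le T$. The constants depend polynomially on the number of blocks and on the inverse failure probability. This is the order known for stepsizes tuned to the delay. The bound extends to nonincreasing age laws, with constants depending on their shape, and in the absence of noise every learning rate converges. For the noiseless recursion with an arbitrary bounded age law and momentum, we give a Fourier criterion for convergence at every learning rate that is exact outside a boundary case. Under uniform ages with $s\ge3$, it shows that any positive momentum admits objectives with attracting cycles.

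## 1 Introduction

Non-synchronous training gains throughput by applying gradients that were computed at old parameters. The usual protection against such staleness is a learning rate inversely proportional to it. This requires knowing the staleness, which is hard to monitor in a running system.

The experiments of Dai et al. (2019) suggest that the protection is not always needed. They held the learning rate fixed and raised the staleness to 16. On a residual network, SGD needed less than twice as many batches, while momentum SGD suffered far more. Their theorem does not cover this protocol: it uses a stepsize proportional to $1/s$ and assumes a positive lower bound on *gradient coherence*, the alignment of current and recent gradients. Two questions remain. Can SGD ignore staleness and still converge as fast as if it had been tuned to it? If so, how does this depend on the delays and on momentum?

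We study these questions for scale-invariant objectives, the standard model of networks with normalization layers. For such objectives the effective stepsize of a layer is the learning rate divided by the squared norm of its weights. We show that under staleness this norm accumulates the gradient coherence, weighted by the tail of the age law. Coherence therefore acts as a feedback signal for the stepsize, and we need no assumption on its sign.

Our main result, Theorem 1, shows that the feedback has the right strength. Suppose the age law is nonincreasing and the learning rate satisfies an explicit condition involving the noise level. Then staleness costs only an additive $\tilde O(s/T)$. The constants are polynomial in $s$ times the probability of a fresh gradient, a product that equals one for uniform ages. The noise condition can be met without knowing $s$, and it is vacuous when there is no noise.

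Theorem 2 describes when the feedback has the right sign. To each bounded age law and momentum parameter we attach a function $K$ of frequency. If $K>0$, the noiseless recursion converges for every learning rate. If $K$ is negative somewhere, then on some objective it is attracted to a cycle. Uniform ages lie on the boundary between these cases, and for $s\ge3$ any positive momentum pushes them across it.

## 2 Related Work

Nonconvex guarantees for asynchronous SGD go back to Lian et al. (2015). An additive $s/T$ penalty was obtained for quadratics by Arjevani et al. (2020) and for smooth objectives by Stich and Karimireddy (2020), with stepsizes of order at most $1/(Ls)$. Later work weakens the dependence on the largest delay by using delay-adaptive steps or the number of concurrent workers (Mishchenko et al., 2022; Koloskova et al., 2022); see also arXiv:2612.47628 on constant stepsizes. Inverse scaling with the delay is also recommended in practice (Zhang et al., 2016; Giladi et al., 2020). In our delay model this scaling is necessary for general smooth objectives (Proposition 1). Mitliagkas et al. (2016) relate random staleness to momentum, and Gürbüzbalaban et al. (2026) show that fixed delays destroy the acceleration of classical momentum methods.

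Ioffe and Szegedy (2015) suggested that normalization tunes the learning rate. Arora et al. (2019), building on Wu et al. (2018), proved this for synchronous training. Their argument uses that each update is orthogonal to the current weights, so that norms increase. A stale update is orthogonal only to old weights, and norms can decrease.

We borrow two techniques. One is the virtual iterate of Mania et al. (2017). The other is a discrete form of the energy used for delay equations with convex kernels by Levin and Nohel (1964). The coherence sum in (2) below resembles the accumulator that McMahan and Streeter (2014) built into their delay-tolerant AdaGrad. Here it arises without any change to SGD. To our knowledge, Theorem 1 is the first result showing that normalization adapts SGD to arbitrarily large staleness at the tuned rate.

## 3 Methods

**Objective.** The parameters form $m$ blocks, $x=(x^1,\dots,x^m)$, each of dimension at least two. We minimize $F(x)=\mathbb E_\xi f(x;\xi)$. Each $f(\cdot;\xi)$ is differentiable where all blocks are nonzero, and is unchanged when any one block is multiplied by a positive number. This models a network with smooth activations in which every trained layer is followed by a normalization (Arora et al., 2019). Write
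$$r^i=\|x^i\|,\qquad \theta^i=x^i/r^i,\qquad g^i(x)=r^i\nabla_iF(x),\qquad g^i(x;\xi)=r^i\nabla_if(x;\xi).$$
By scale invariance, both gradients are orthogonal to $x^i$ and depend only on $\theta$. We measure stationarity by $\|g\|$, the gradient norm at the normalized weights. Inflating the weights does not reduce it.

**Assumption 1.** For all $x,x',i$ and $\xi$:

1. $\|g(x)-g(x')\|\le L\|\theta-\theta'\|$ and $\|g^i(x)\|\le L$.
2. $\mathbb E_\xi\, g(x;\xi)=g(x)$ and $\|g^i(x;\xi)-g^i(x)\|\le\sigma$.

**Delay Model.** Every block starts with norm one. Each iteration applies $P\ge1$ gradients with independent samples:
$$x_{t+1}=x_t-\frac\eta P\sum_{q=1}^P\nabla f(x_{t-\tau_{t,q}};\xi_{t,q}).\tag{Async-SGD}$$
Terms with a negative time index are omitted, since nothing is in transit at the start. Let $p=(p_0,\dots,p_{s-1})$ be a probability vector. We allow two models for the ages $\tau_{t,q}$.

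- *Random ages* have law $p$ and are independent of each other and of the samples. We put $\nu=\sigma+L$.
- *Fixed ages* assign age $j$ to exactly $Pp_j$ of the gradients in each iteration. We put $\nu=\sigma$.

With $P=1$ and uniform random ages, this is the update rule analyzed by Dai et al., with the delay distribution of their experiments. With fixed ages and $\sigma=0$, it is the *noiseless recursion*
$$x_{t+1}=x_t-\eta\sum_jp_j\nabla F(x_{t-j}).\tag{1}$$

Without scale invariance, the learning rate has to depend on $s$. The following elementary fact is proved in Appendix A.5.

**Proposition 1.** *Let $p$ be uniform, let $F(x)=Lx^2/2$ on $\mathbb R$, and let $x_0\ne0$. If $\eta>\pi^2/(2Ls)$, then $\limsup_t|\mathbb Ex_t|^{1/t}>1$.*

## 4 Gradient Coherence and Self-Tuning of Asynchronous SGD

Consider one block of (1). Put $u_t=-\eta\nabla_iF(x_t)$ and $Q_j=\sum_{l\ge j}p_l$. The update still in transit is $h_t=\sum_{j\ge1}Q_ju_{t-j}$, and the virtual iterate $y_t=x_t^i+h_t$ satisfies $y_{t+1}=y_t+u_t$. Since $u_t\perp x_t^i$,
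$$\|y_T\|^2=1+\sum_{t<T}\Big(\|u_t\|^2+2\sum_{j\ge1}Q_j\langle u_t,u_{t-j}\rangle\Big).\tag{2}$$
Coherent gradients can thus enlarge the weights about $s$ times faster than incoherent ones. This lowers the effective stepsize $\eta/(r^i_t)^2$. The next theorem shows that it is lowered by the right amount.

**Theorem 1.** *Let Assumption 1 hold, and let the ages be random or fixed with $p_0\ge p_1\ge\dots\ge p_{s-1}$. Let $T\ge s$, $\eta>0$ and $\delta\in(0,1)$. Put*
$$\kappa=sp_0,\qquad \ell=\log(3+T+\eta L),\qquad T_*=\min\{T,\ s\ell(1+\eta Ls)^2\}.$$
*If $p_j\le\frac s{s+1}p_{j-1}$ for all $j\ge1$, one may take $T_*=s$ instead. There is a constant $C$, bounded by a universal polynomial in $\kappa$, with the following property. If*
$$C\,m\,\eta^2\nu^2\,T_*\le\delta P,\tag{3}$$
*then with probability at least $1-\delta$ no block vanishes before time $T$, and*
$$\frac1T\sum_{t<T}\|g(x_t)\|^2\le\frac{Cm\ell}{\delta^2}\left(\frac L{\eta T}+\frac{L\sigma}{\sqrt{PT}}+\frac{L^2s\,(m\ell+\ell^2+\eta L)}T\right).\tag{4}$$

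The proof is in Appendix A.2. Uniform ages have $\kappa=1$. A geometric law $p_j\propto(1-a/s)^j$ with $1\le a<s$ has $\kappa=O(a)$ and allows $T_*=s$. Since $T_*\le T$ always, (3) can be met without reference to $s$.

**Corollary 1.** *Let Assumption 1 hold with uniform random ages, and set*
$$\eta=\min\Big\{1/L,\ \sqrt{\delta P/(Cm\nu^2T)}\Big\}.$$
*For every $s\le T$, with probability at least $1-\delta$,*
$$\frac1T\sum_{t<T}\|g(x_t)\|^2=\tilde O\Big(\frac{L\nu}{\sqrt{PT}}+\frac{L^2s}T\Big),$$
*where $\tilde O$ hides polynomial factors in $\log T$, $m$ and $1/\delta$.*

This holds for every $P$, including $P=1$. For large $s$, the same learning rate diverges on the quadratic of Proposition 1. In the noiseless recursion $\nu=0$, so (4) holds for every $\eta>0$.

**Why the Penalty Is Linear.** Identity (2) controls only the virtual iterate. The actual weights may pass near the origin, where gradients are large. Moreover, $s$ updates of size $\eta L$ could raise the squared norm to $(\eta Ls)^2$, which for $\eta\approx1/L$ would give a penalty of $s^2/T$. The proof excludes both effects. Lemma 3 shows that the weights spend little time near the origin. Lemma 4 then shows that the sum of $s$ consecutive updates has squared norm only $\tilde O(\eta Ls)$ when $\eta L\le1$. As a result, the effective stepsize stays above
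$$\min\Big\{\eta,\ \frac1{Ls},\ \frac1\sigma\sqrt{P/T}\Big\}$$
up to the factors in (4). This is the stepsize one would choose knowing $s$.

## 5 Sensitivity to the Age Law and to Momentum

We now allow any law $p$ on $\{0,\dots,s-1\}$, and add momentum $\beta\in[0,1)$ to (1):
$$b_t=\beta b_{t-1}-(1-\beta)\eta\sum_jp_j\nabla F(x_{t-j}),\qquad x_{t+1}=x_t+b_t,\qquad b_{-1}=0.\tag{5}$$
This is (1) with $p$ replaced by $p^\beta_j=(1-\beta)\sum_{l\le j}p_l\beta^{j-l}$.

**Definition 1 (Coherence kernel).** With $Q_j=\sum_{l\ge j}p_l^\beta$, let
$$K(\omega)=1+2\sum_{j\ge1}Q_j\cos j\omega=\sum_{j\ge0}p^\beta_j\,\frac{\sin((j+\frac12)\omega)}{\sin(\omega/2)}.$$

By (2), gradients oscillating at frequency $\omega$ enlarge the virtual iterate if $K(\omega)>0$ and shrink it if $K(\omega)<0$.

**Theorem 2.**

*(a) Suppose $K>0$ on $[0,\pi]$. Then for every $F$ satisfying Assumption 1 and every $\eta>0$, recursion (5) is well defined and $\sum_t\|g(x_t)\|^2<\infty$.*

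*(b) Suppose $K(\omega)<0$ for some $\omega$. Then there are a smooth scale-invariant $F$ on $\mathbb R^6\setminus\{0\}$, a learning rate, and a nonempty open set of initial points from which (5) converges to a periodic orbit with constant $\|g\|>0$. If the sum in (5) is replaced by an average over $P$ random ages, then $\|g(x_t)\|\ge c$ for all $3s\le t\le T$ with probability at least $1-c^{-1}Te^{-cP}$. Here $c>0$ does not depend on $P$ or $T$.*

The proof is in Appendices A.3 and A.4. The cycle combines a frequency that enlarges the weights with one that shrinks them, and the balance between the two is stable.

**Corollary 2.** *The failure in Theorem 2(b) occurs for a constant age $\tau\ge1$ with $\beta=0$. It also occurs for uniform ages with $s\ge3$ and any $\beta\in(0,1)$.*

*Proof.* For a constant age, take $\omega=3\pi/(2\tau+1)$. For uniform ages, summing geometric series gives
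$$K(\omega)=\frac{(1-\beta)\,\sin\frac{s\omega}2\,\big[\sin\frac{s\omega}2-\beta\sin\frac{(s-2)\omega}2\big]}{s\,\sin^2\frac\omega2\ |1-\beta e^{-\mathrm i\omega}|^2}.$$
As $\omega\uparrow2\pi/s$, the first sine is positive and the bracket tends to $-\beta\sin(2\pi/s)<0$. ∎

In the noiseless setting, uniform staleness alone is therefore safe at every learning rate (Theorem 1), and so is momentum alone (Theorem 2(a) with $s=1$). Their combination is not. This worst-case separation points in the same direction as the experiments of Dai et al.

## 6 Discussion and Conclusion

For scale-invariant objectives, the weight norms record gradient coherence and convert it into a stepsize. Under the conditions of Theorem 1, this recovers the order of convergence known for stepsizes tuned to the staleness. The shape of the age law matters more than its size for whether self-tuning works. Without noise, arbitrarily wide uniform ages are safe at every learning rate, while a constant age of one is not.

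The analysis has limits. It needs smoothness and scale invariance of all trained parameters, and it omits weight decay and Adam. It concerns one shared model, whereas the simulator of Dai et al. keeps a separate cache for each worker. We prove no lower bound matching (4). Theorem 2 leaves open the kernels with $\min K=0$ that Theorem 1 does not cover.

## References

- Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.
- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
- W. Dai, Y. Zhou, N. Dong, H. Zhang, E. P. Xing. Toward understanding the impact of staleness in distributed machine learning. ICLR, 2019.
- *Delay-independent constant stepsizes suffice for pure asynchronous SGD.* arXiv:2612.47628.
- N. Giladi, M. Shpigel Nacson, E. Hoffer, D. Soudry. At stability's edge: How to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks? ICLR, 2020.
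- M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.
- S. Ioffe, C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. ICML, 2015.
- A. Koloskova, S. U. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. NeurIPS, 2022.
- J. J. Levin, J. A. Nohel. On a nonlinear delay equation. J. Math. Anal. Appl., 1964.
- X. Lian, Y. Huang, Y. Li, J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. NeurIPS, 2015.
- H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM J. Optim., 2017.
- H. B. McMahan, M. Streeter. Delay-tolerant algorithms for asynchronous distributed online learning. NeurIPS, 2014.
- K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS, 2022.
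- I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré. Asynchrony begets momentum, with an application to deep learning. Allerton, 2016.
- S. U. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. JMLR, 2020.
- X. Wu, R. Ward, L. Bottou. WNGrad: Learn the learning rate in gradient descent. arXiv preprint, 2018.
- W. Zhang, S. Gupta, X. Lian, J. Liu. Staleness-aware async-SGD for distributed deep learning. IJCAI, 2016.

## A Appendix

### A.1 A Descent Inequality

So that the process is always defined, we give a zero block an arbitrary fixed direction and a zero gradient.

**Lemma 1.** *Let $x$ have nonzero blocks, and let $x'^i=x^i+r^i\Delta^i$. For a universal constant $C_0$,*
$$F(x')-F(x)\le\sum_i\min\big\{C_0L,\ \langle g^i(x),\Delta^i\rangle+C_0L\|\Delta^i\|^2\big\}.$$
*In particular, $\sup F-\inf F\le C_0Lm$.*

*Proof.* Integrate $g$ along a shortest geodesic from $\theta$ to $\theta'$ in the product of spheres. Its length is at most $\frac\pi2\|\theta'-\theta\|$, so
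$$F(x')-F(x)\le\sum_i\big(\langle g^i,\theta'^i-\theta^i\rangle+2L\|\theta'^i-\theta^i\|^2\big).$$
Each summand is at most $10L$. Also
$$\theta'^i-\theta^i=\Delta^i-\langle\theta^i,\Delta^i\rangle\theta^i+O(\|\Delta^i\|^2).$$
This follows from Taylor expansion if $\|\Delta^i\|\le\frac12$ and is trivial otherwise. Now use $g^i\perp\theta^i$, $\|g^i\|\le L$ and $\|\theta'^i-\theta^i\|\le2\|\Delta^i\|$. ∎

### A.2 Proof of Theorem 1

The symbol $\lesssim$ hides factors bounded by a universal polynomial in $\kappa\ge1$. Put
$$\alpha=\eta^2\nu^2/P,\qquad H=\eta Ls,\qquad H'=H(\ell^2+\eta L),\qquad \gamma=1/(Ls).$$
Since $T_*\ge s$, condition (3) gives $s\alpha\le1$. We work with one block and drop its index, except when summing over blocks. Let $\mathcal F_t$ be the history up to $x_t$, and let $\mathbb E_t$ be the corresponding conditional expectation.

**Step 1: An Energy Identity.** Let $u_t=-\eta g_t/r_t$, with $u_t=0$ for $t<0$. Then
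$$x_{t+1}=x_t+b_t+\varepsilon_t,\qquad b_t=\sum_jp_ju_{t-j},\qquad \mathbb E_t\varepsilon_t=0.$$
Put $v_t=\mathbb E_t\|\varepsilon_t\|^2$ and
$$z_t=\sum_{k<t}u_k,\quad \bar z_t=\sum_jp_jz_{t-j},\quad h_t=z_t-\bar z_t,\quad a_t=\|h_t\|,\quad y_t=x_t+h_t.$$
Then $\bar z_{t+1}-\bar z_t=b_t$ and $y_{t+1}=y_t+u_t+\varepsilon_t$.

Let $p_s=0$ and $w_j=p_{j-1}-p_j\ge0$ for $1\le j\le s$. These weights satisfy $\sum w_j=p_0$ and $\sum jw_j=1$. Define
$$E_t=\sum_{k\le t}\sum_jw_j\|z_k-z_{k-j}\|^2,\qquad W_t=\sum_jp_j\|z_t-z_{t-j}\|^2,$$
$$V_t=\sum_jp_j\|z_{t-j}-\bar z_t\|^2=W_t-a_t^2,$$
$$N_t=1+\sum_{k<t}v_k,\qquad \Lambda_t=N_t+E_t,\qquad \Omega_t=\Lambda_t+V_t.$$
The sequence $\Lambda_t\ge1$ is nondecreasing, and $\Lambda_{t+1}$ is $\mathcal F_t$-measurable. Since $b_t=\sum_jw_j(z_{t+1}-z_{t+1-j})$, Cauchy–Schwarz gives
$$\|b_t\|^2\le\frac\kappa s(E_{t+1}-E_t).\tag{6}$$

Using $p_j+w_j=p_{j-1}$, we have
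$$W_{t+1}+E_{t+1}-E_t=\sum_jp_j\|z_t+u_t-z_{t-j}\|^2=W_t+2\langle h_t,u_t\rangle+\|u_t\|^2.$$
Scale invariance gives $\langle h_t,u_t\rangle=\langle y_t,u_t\rangle$. Expanding $\|y_{t+1}\|^2$ and summing therefore yields
$$\|y_t\|^2=\Lambda_t+W_t+M_t,\qquad M_t=\sum_{k<t}\big(2\langle y_k+u_k,\varepsilon_k\rangle+\|\varepsilon_k\|^2-v_k\big).\tag{7}$$

Let $\zeta$ be the minimum of $T$ and the first time at which $|M_t|>\Lambda_t/2$ in some block. Steps 2–5 analyze the process before $\zeta$. Step 6 shows that $\zeta=T$ with the required probability.

For $t<\zeta$, subtracting $a_t^2$ from (7) gives $r_t^2+2r_ta_t\ge\Omega_t/2$. Hence $r_t>0$, and either $r_t^2\ge\Omega_t/4$ or $r_ta_t\ge\Omega_t/8$. Since $V_t\ge p_0a_t^2\ge a_t^2/s$,
$$r_t^{-2}\le\frac4{\Omega_t}+\frac{64a_t^2}{\Omega_t^2}\le68s.\tag{8}$$

**Step 2: Pathwise Estimates.**

**Lemma 2.** *If $I=[t-3s,t]$ and $k\in I$, then $\sum_{l\in I}a_l^2\lesssim s(V_k+E_t)$.*

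*Proof.* By (6), $\|\bar z_l-\bar z_k\|^2\le3\kappa E_t$ for $l\in I$. It therefore suffices to bound $\sum_{l\in I}\|z_l-\bar z_k\|^2$.

Call $j\le s$ *long* if $j\ge s/(2\kappa)$. For a long $j$, each $l\in I$ is joined to a unique $l'\in(k-j,k]$ by at most $8\kappa$ hops of length $j$, all between indices at most $t$. Each $l'$ and each hop serves at most $6\kappa+1$ values of $l$. Hence
$$\sum_{l\in I}\|z_l-\bar z_k\|^2\lesssim\sum_{k-j<l'\le k}\|z_{l'}-\bar z_k\|^2+\sum_{l\le t}\|z_l-z_{l-j}\|^2.$$
Multiply by $w_j$ and sum over long $j$. The right side sums to at most $V_k+E_t$. The other values of $j$ contribute at most $p_0s/(2\kappa)=\frac12$ to $\sum jw_j=1$. So the long ones have total weight at least $1/(2s)$. ∎

**Lemma 3.** *Let $J\subset[0,\zeta)$ have diameter at most $3s$, and suppose $\Omega_k\ge\Omega_*>0$ on $J$. Then $\sum_{k\in J}r_k^{-2}\lesssim s/\Omega_*$.*

*Proof.* Put $A_k=\Omega_*+s^{-1}\sum_{l\in J,\,l\le k}a_l^2$. Lemma 2 with $t=k$ gives $A_k\lesssim\Omega_k$ on $J$. Thus
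$$\sum_{k\in J}\frac{a_k^2}{\Omega_k^2}\lesssim s\sum_{k\in J}\frac{A_k-A_{k-1}}{A_k^2}\le\frac s{\Omega_*}.$$
Now apply (8). ∎

**Lemma 4.** *For $t\le\zeta$ and $j\le s$, we have $\|z_t-z_{t-j}\|^2\lesssim H'$.*

*Proof.* Call a time $k\ge0$ in $[t-j,t)$ *high* if $a_k^2+E_k\ge H$, and *low* otherwise. If $k$ is the $n$-th high time, Lemma 2 and the monotonicity of $E$ give $nH\lesssim s\Omega_k$.

Let $\mu$ be a power of two. By Lemma 3, the high times with rank in $[\mu,2\mu)$ satisfy $\sum r_k^{-2}\lesssim s^2/(\mu H)$. By Cauchy–Schwarz they satisfy $\sum r_k^{-1}\lesssim s/\sqrt H$. There are $O(\ell)$ values of $\mu$, and $\|u_k\|\le\eta L/r_k$. Therefore
$$\sum_{k\text{ high}}\|u_k\|\lesssim\ell\sqrt H.$$

If there are low times, let $k_1$ and $k_2$ be the first and the last. By (6),
$$\|z_{k_2}-z_{k_1}\|\le a_{k_1}+a_{k_2}+\sqrt{\kappa E_{k_2}}\lesssim\sqrt H.$$
All steps before $k_1$ or after $k_2$ are high. The one remaining step has $\|u_{k_2}\|^2\lesssim\eta^2L^2s=H\eta L$ by (8). ∎

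In both age models,
$$v_t\le\rho_t:=\alpha\sum_{j\le t}p_jr_{t-j}^{-2}\lesssim\frac{\alpha}{\min\{\Omega_k:\ k\ge0,\ t-s<k\le t\}}\le\alpha\qquad(t<\zeta),\tag{9}$$
where we used Lemma 3 and $p_j\le\kappa/s$. So over any $s$ steps before $\zeta$, the sequence $N$ grows by $\lesssim1$. By Lemma 4, $E$ grows by $\lesssim H'$ over the same steps. In particular, $\log\Lambda_\zeta\lesssim\ell$.

**Step 3: Few Windows Are Rough.** Put $t_n=\min(ns,\zeta)$, $t_{-1}=0$, $I_n=[t_n,t_{n+1})$ and $\lambda_n=\Lambda_{t_n}$. We consider only nonempty windows $I_n$. Let $O_n$ be the diameter of $\{x_t:t\in I_{n-1}\cup I_n\}$, and let
$$R_n=\max_{t_{n-1}\le t\le t_{n+1}}\Big\|\sum_{t_{n-1}\le k<t}\varepsilon_k\Big\|.$$
By (6), $O_n^2\lesssim\lambda_{n+1}-\lambda_{n-1}+R_n^2$.

Apply Doob's inequality conditionally on $\mathcal F_{t_{n-1}}$, and use $N_{t_{n+1}}\lesssim N_{t_{n-1}}$. This gives
$$\mathbb E\sum_n\frac{R_n^2}{N_{t_{n-1}}}\lesssim\mathbb E\sum_{k<\zeta}\frac{v_k}{N_{k+1}}\lesssim\ell,\qquad \mathbb E\sum_n\frac{R_n^2}{N_{t_{n-1}}^2}\lesssim\mathbb E\sum_{k<\zeta}\frac{v_k}{N_{k+1}^2}\le1.\tag{10}$$

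By Lemma 3, there is $c_0\in(0,1]$ with $1/c_0\lesssim1$ such that every window of length $s$ contains a time with $r_t^2\ge4c_0\lambda_n$. Call $I_n$ *calm* for this block if
$$n\ge1,\qquad |I_n|=s,\qquad \lambda_{n+1}\le2\lambda_n,\qquad O_n^2\le c_0\lambda_n.$$
Otherwise call it *rough*. If $I_n$ is calm, the norms on $I_{n-1}\cup I_n$ are within a factor 3 of each other, and their squares are $\gtrsim\lambda_{n+1}$.

Put $\phi_n=O_n^2/\lambda_n$ for calm windows and $\phi_n=1$ for rough ones. Then
$$\|\theta_k-\theta_l\|^2\lesssim\phi_n\quad(k,l\in I_{n-1}\cup I_n),\qquad\qquad \mathbb E\sum_n\phi_n\lesssim\ell.\tag{11}$$
The first claim follows from $\|\theta_k-\theta_l\|\le2\min\{1,\|x_k-x_l\|/r_k\}$. For the second, note that $\lesssim\ell$ windows violate one of the first three conditions. Every other window has
$$\phi_n\lesssim O_n^2/\lambda_n\lesssim\log(\lambda_{n+1}/\lambda_{n-1})+R_n^2/N_{t_{n-1}},$$
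and (10) applies.

**Step 4: Descent.** Put $d_t=b_t/r_t$ and
$$\psi_t=\min\big\{C_0L,\ \langle g_t,d_t\rangle+C_0L(\|d_t\|^2+v_t/r_t^2)\big\},\qquad D_t=\min\{\eta/r_t^2,\gamma\}\,\|g_t\|^2.$$
Taking conditional expectations in Lemma 1 and summing up to $\zeta$ gives
$$\mathbb E\sum_i\sum_{t<\zeta}\psi_t^i\ge-C_0Lm.\tag{12}$$
We now bound $\psi_t$ pathwise, so it does not matter that calmness depends on the future.

*Rough windows.* We have $\psi_t\lesssim L(\min\{1,\|d_t\|\}+v_t/r_t^2)$. By (9) and Lemma 3, $\sum_{I_n}v_t/r_t^2\lesssim s\alpha\le1$.

Split $I_n$ into maximal runs $[t',t'']$ on which $\lfloor\log_2\Lambda_t\rfloor$ is constant. On a run, (6) gives $\sum_{t'\le t<t''}\|b_t\|^2\lesssim\Lambda_{t'}/s$, and Lemma 3 gives $\sum r_t^{-2}\lesssim s/\Lambda_{t'}$. Hence $\sum_{t'\le t<t''}\|d_t\|\lesssim1$. The last step of the run adds at most 1 to $\sum\min\{1,\|d_t\|\}$. Since also $D_t\le L/s$,
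$$\sum_{t\in I_n}(\psi_t+D_t/6)\lesssim L\big(\phi_n+\log(\lambda_{n+1}/\lambda_n)\big).\tag{13}$$

*Calm windows.* Write $d_t=-\gamma_t(g_t+e_t)$, where
$$\gamma_t=\frac\eta{r_t}\sum_j\frac{p_j}{r_{t-j}}\ge\frac\eta{3r_t^2}.$$
Then $e_t$ is an average of the vectors $g_{t-j}-g_t$, with weights at most $3p_j$. We claim that
$$\langle g_t,d_t\rangle+\tfrac12\min\{\gamma_t,\gamma\}\|g_t\|^2\le\tfrac32\big(\gamma\|e_t\|^2+\|d_t\|^2/\gamma\big).$$
If $\gamma_t\le\gamma$, this is Young's inequality applied to $\langle g_t,e_t\rangle$. If $\gamma_t>\gamma$, substitute $g_t=-d_t/\gamma_t-e_t$. This gives $\langle g_t,d_t\rangle\le\|e_t\|\|d_t\|$ and $\frac\gamma2\|g_t\|^2\le\gamma\|e_t\|^2+\|d_t\|^2/\gamma$, and the claim follows.

By (6) and $r_t^2\gtrsim\lambda_{n+1}$, both $s\sum_{I_n}\|d_t\|^2$ and $\sum_{I_n}v_t/r_t^2$ are $\lesssim\log(\lambda_{n+1}/\lambda_n)$. Therefore
$$\sum_{t\in I_n}(\psi_t+D_t/6)\lesssim L\log(\lambda_{n+1}/\lambda_n)+\gamma\sum_{t\in I_n}\|e_t\|^2.\tag{14}$$

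For $t\in I_n$, Assumption 1 and (11) give
$$\sum_{i:\ I_n\text{ calm for }i}\|e^i_t\|^2\le3\sum_jp_j\|g(x_{t-j})-g(x_t)\|^2\lesssim L^2\sum_i\phi_n^i.$$
Sum (13) and (14) over windows and blocks, and use $\gamma sL^2=L$. Together with (11) and (12), this yields
$$\mathbb ED\lesssim Lm\ell,\qquad\text{where } D=\sum_i\sum_{t<\zeta}D^i_t.\tag{15}$$

**Step 5: The Norms Do Not Overshoot.** Let $\Theta=1+H+\eta\sigma\sqrt{T/P}$, and let $I_{n_0}$ be the first window with $\lambda_{n_0}\ge\Theta$. If there is none, then $\Lambda_\zeta\lesssim\Theta+H'$. Otherwise $\lambda_{n_0+1}\lesssim\Theta+H'$.

For later times we use
$$E_{t+1}-E_t\le s\sum_jp_j\|u_{t-j}\|^2,\qquad v_t\le\frac1P\sum_jp_j\Big(\|u_{t-j}\|^2+\frac{\eta^2\sigma^2}{r_{t-j}^2}\Big).$$
These give
$$\Lambda_\zeta\lesssim\Theta+H'+\sum_{t_{n_0}\le k<\zeta}\Big(s\|u_k\|^2+\frac{\eta^2\sigma^2}{Pr_k^2}\Big).$$
By Lemma 3, each window from $n_0$ on has $\sum r_k^{-2}\lesssim s/\Theta$. We bound the last sum in three parts.

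- The terms containing $\sigma$ total $\lesssim T\eta^2\sigma^2/(P\Theta)\le\Theta$.
- A rough window has $s\sum\|u_k\|^2\lesssim H^2/\Theta\le H$.
- In a calm window $r_k^2\gtrsim H$. Hence $\eta/r_k^2\lesssim\gamma$ and $\|u_k\|^2\lesssim\eta D_k$.

Thus $\Lambda_\zeta\lesssim\Theta+H'+s\eta D+H\sum_n\phi_n$.

For $t<\zeta$, identity (7), the bound $a_t^2\le W_t$ and Lemma 4 give $r_t^2\lesssim\Lambda_t+H'$. Let $r_{\max}$ be the largest norm of any block before $\zeta$. By (11) and (15),
$$\mathbb E\,\frac{r_{\max}^2+H}\eta\lesssim\frac1\eta+\sigma\sqrt{T/P}+Ls(m\ell+\ell^2+\eta L).\tag{16}$$
By the definition of $D$,
$$\sum_{t<\zeta}\|g(x_t)\|^2\le D\cdot\frac{r_{\max}^2+H}\eta.\tag{17}$$

**Step 6: The Process Is Unlikely to Stop.** The sequence
$$\tilde M_t=\sum_{k<\min(t,\zeta)}\frac{M_{k+1}-M_k}{\Lambda_{k+1}}$$
is a martingale. Summation by parts gives $|M_t|\le2\Lambda_t\max_{k\le t}|\tilde M_k|$ for $t\le\zeta$. By Doob's inequality,
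$$\Pr(\zeta<T)\le16\sum_i\mathbb E(\tilde M^i_T)^2.$$

Fix $t<\zeta$. Conditionally on $\mathcal F_t$, the noise $\varepsilon_t$ is a sum of $P$ independent centered vectors. By (8), each has squared norm $\lesssim s\alpha$. Hence
$$\mathbb E_t\|\varepsilon_t\|^4\lesssim s\alpha v_t+v_t^2\lesssim s\alpha v_t.$$
Every gradient evaluated at $x_{t-j}$ is orthogonal to $x_{t-j}$, and $y_t+u_t=x_t+b_t+h_{t+1}$. So for $t\in I_n$, using (6),
$$\mathbb E_t\langle y_t+u_t,\varepsilon_t\rangle^2\le\rho_t\max_{j<s,\ j\le t}\|y_t+u_t-x_{t-j}\|^2\lesssim\rho_t\big(a_{t+1}^2+E_{t+1}-E_{t+1-s}+R_n^2\big).$$
Divide by $\Lambda_{t+1}^2$ and sum over $t$. Using (9), (10) and $\sum_k(\Lambda_k-\Lambda_{k-1})/\Lambda_k^2\le1$, we obtain
$$\mathbb E\tilde M_T^2\lesssim s\alpha+\mathbb EX,\qquad X=\sum_{t<\zeta}\frac{\rho_ta_{t+1}^2}{\Lambda_{t+1}^2}.$$
The three values of $T_*$ come from three bounds on $X$.

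*(i)* Split each window into maximal runs on which $\mu\le\Lambda_{t+1}<2\mu$, where $\mu$ is a power of two. For a run ending at $t''$, let $k$ minimize $\Omega$ over $[\max(0,t''-2s),t'']$. On this run, (9) gives $\rho_t\lesssim\alpha/\Omega_k$. Lemma 2 at time $t''+1$ gives $\sum a_{t+1}^2\lesssim s(\Omega_k+\mu)$. So the run contributes $\lesssim s\alpha/\mu$ to $X$, and the window contributes $\lesssim s\alpha$. Hence $X\lesssim\alpha T$.

*(ii)* Since $h_{t+1}=\sum_{j\ge1}Q_ju_{t+1-j}$, we have $X\lesssim\alpha s^2\sum_{t<\zeta}\|u_t\|^2$. A rough window has $\sum\|u_t\|^2\lesssim H^2/s$ by Lemma 3. In a calm window $\eta/r_t^2\lesssim\eta=H\gamma$, so $\|u_t\|^2\lesssim\eta(1+H)D_t$. By (11) and (15),
$$\sum_i\mathbb EX^i\lesssim\alpha ms\ell(1+H)^2.$$

*(iii)* If $p_j\le\frac s{s+1}p_{j-1}$ for all $j\ge1$, then $p_j\le sw_j$. Hence $a_{t+1}^2\le W_{t+1}\le s(E_{t+1}-E_t)$, and $X\lesssim s\alpha$.

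In every case $\Pr(\zeta<T)\lesssim m\alpha T_*$. By (3), this is at most $\delta/3$ when $C$ is large enough. Apply Markov's inequality to (15) and to (16), each with failure probability $\delta/3$. Then (17) gives (4). ∎

### A.3 Proof of Theorem 2(a)

Here constants may depend on everything except time. Define $h_t$ and $y_t$ as in Section 4, using $p^\beta$. In each block put $U_t=\sum_{k<t}\|u_k\|^2$. By (2),
$$\|y_t\|^2=1+B_t,\qquad B_t=\sum_{k,l<t}Q_{|k-l|}\langle u_k,u_l\rangle.$$
Parseval's identity gives $cU_t\le B_t\le CU_t$, with $c=\min K>0$ and $C=\max K$.

Evaluating the same quadratic form at $(u_0,\dots,u_{t-1},-h_t)$ gives $B_t-\|h_t\|^2\ge cU_t$. Therefore
$$\frac{1+cU_t}{2\|y_t\|}\le\|y_t\|-\|h_t\|\le r_t\le2\|y_t\|.$$
So $r_t^2\asymp\|y_t\|^2\asymp1+U_t$. In particular, no block vanishes and $u_t$ is bounded. Since $\sum_jQ_j<\infty$, it follows that
$$\sum_{t<T}\frac{\|u_t\|^2+\|h_t\|^2}{1+U_t}=O\big(\log(1+U_T)\big).$$

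Apply Lemma 1 to the step from $y_t$ to $y_{t+1}$. With $\gamma^i_t=\eta/(r^i_t\|y^i_t\|)$, its linear term in block $i$ is
$$-\gamma^i_t\langle g^i(y_t),g^i(x_t)\rangle\le-\tfrac12\gamma_t^i\|g^i(x_t)\|^2+\tfrac12\gamma_t^i\|g^i(y_t)-g^i(x_t)\|^2.$$
Here $\gamma_t^i$ is bounded and $\gamma^i_t\|g^i(x_t)\|^2\asymp\|u^i_t\|^2$. Moreover,
$$\|g(y_t)-g(x_t)\|^2\le4L^2\sum_i\|h^i_t\|^2/(r_t^i)^2.$$
Summing over $t$ and using that $F$ is bounded gives
$$\sum_iU^i_T=O\Big(1+\sum_i\log(1+U_T^i)\Big).$$
So all $U^i_T$ are bounded, and hence so are all $r^i_t$. Since $\|g^i(x_t)\|=r^i_t\|u^i_t\|/\eta$, the claim follows. ∎

### A.4 Proof of Theorem 2(b)

Notation in this section is local. We take $\eta=1$ and ignore the normalization of $x_0$. It is restored by the symmetry $(x,\eta)\mapsto(x/c,\eta/c^2)$ with $c>0$.

Write $x=(\epsilon X,Y)$, with $X\in\mathbb C^2\times\mathbb R$ and $Y\in\mathbb R$, and use the real inner product. Let $\varphi$ be a smooth compactly supported function, to be chosen. Set $F=\epsilon^2\varphi(X/Y)$ for $Y>0$ and $F=0$ otherwise. Then $F$ is smooth and scale-invariant on $\mathbb R^6\setminus\{0\}$.

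In the coordinates $(X,Y)$, recursion (5) is driven by
$$u^X=-\nabla\varphi(X/Y)/Y,\qquad u^Y=-\epsilon^2\langle X,u^X\rangle/Y$$
in place of $-\nabla F$. These formulas also make sense at $\epsilon=0$.

**The Cycle.** The kernel $K$ is continuous and $K(0)>0$. So we can choose rational multiples $\omega_1,\omega_2\in(0,\pi)$ of $\pi$ with $K_1>0>K_2$, where $K_k=K(\omega_k)$. Put
$$\lambda_k=\frac{\sum_jp_j^\beta e^{-\mathrm ij\omega_k}}{e^{\mathrm i\omega_k}-1},\qquad c_k=|K_k|^{-1/2}.$$
Definition 1 gives $\operatorname{Re}\lambda_k=-K_k/2\ne0$. Define periodic sequences
$$U_t^*=(c_1e^{\mathrm i\omega_1t},\,c_2e^{\mathrm i\omega_2t},\,0),\qquad X_t^*=(\lambda_1c_1e^{\mathrm i\omega_1t},\,\lambda_2c_2e^{\mathrm i\omega_2t},\,0).$$
They satisfy
$$X^*_{t+1}-X^*_t=\sum_jp^\beta_jU^*_{t-j},\qquad \langle X_t^*,U_t^*\rangle=-\tfrac12\sum_kK_kc_k^2=0.$$
The point $X_t^*$ determines $U_t^*$. Near each of these finitely many points, set
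$$\varphi(Z)=-\langle U_t^*,Z-X_t^*\rangle+\tfrac\mu2\|Z-X_t^*\|^2,$$
where $\mu>0$ is small. Then $(X_t^*,1)$ is a periodic orbit for every $\epsilon$. For $\epsilon>0$, $\|g\|$ is a positive constant on it.

**Attraction.** Multiply the $k$-th complex coordinate at time $t$ by $e^{-\mathrm i\omega_kt}$. Near the orbit, the recursion becomes an autonomous smooth map $\Phi_0+\epsilon^2\Phi_1$. Its state consists of the last $s$ iterates and the momentum buffer. The orbit becomes a fixed point, at which $\Phi_1$ vanishes.

Consider the coordinate
$$\chi=Y_t-1+\frac\beta{1-\beta}\,b^Y_{t-1}.$$
In one step it changes by $\sum_jp_ju^Y_{t-j}$, so $\Phi_0$ preserves it.

The Jacobian of $\Phi_0$ at the fixed point is block triangular. Its $Y$-block has a simple eigenvalue 1, with left eigenvector given by $\chi$, and its other eigenvalues lie in $\{0,\beta\}$. Up to factors of modulus one, the nonzero eigenvalues of the $X$-block solve
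$$(z-1)(z-\beta)z^{s-1}+\mu(1-\beta)\sum_jp_jz^{s-j}=0.$$
For small $\mu$, one root is $1-\mu+O(\mu^2)$ and the others are close to $0$ or $\beta$. So all of them lie inside the unit circle.

The map $\Phi_0$ has a curve of fixed points indexed by $Y=1+\chi$. On this curve the real coordinate of $X$ is zero. The $k$-th complex coordinates of $u^X$ and $X$ have amplitudes $A_k$ and $\lambda_kA_k$, where
$$A_k(Y)=\frac{c_k(1+\mu\lambda_k)}{Y(1+\mu\lambda_kY^{-2})}.$$
At these states $u^Y=\epsilon^2J(Y)$, with $J(Y)=\frac1{2Y}\sum_kK_k|A_k(Y)|^2$. We have $J(1)=0$ and
$$J'(1)=2\sum_k\operatorname{sgn}(K_k)\operatorname{Re}\frac{\mu\lambda_k}{1+\mu\lambda_k}=-\mu(|K_1|+|K_2|)+O(\mu^2).$$
Fix $\mu$ small enough that $J'(1)<0$ as well.

Let $e$ be the difference between the state and the point of the curve with the same $\chi$. There are a norm for $e$, constants $q<1$ and $c_3,C_3>0$, and a neighborhood of the fixed point, all independent of small $\epsilon$, such that one step satisfies
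$$|\chi'|\le(1-c_3\epsilon^2)|\chi|+C_3\epsilon^2\|e\|,\qquad \|e'\|\le q\|e\|+C_3\epsilon^2(|\chi|+\|e\|).$$
Put $\mathcal V=|\chi|+\frac{c_3}{2C_3}\|e\|$. For small $\epsilon$, these inequalities give
$$\mathcal V'\le(1-c_3\epsilon^2/2)\,\mathcal V\qquad\text{whenever }\mathcal V\le\mathcal V_0,\tag{18}$$
where $\mathcal V_0>0$ does not depend on $\epsilon$.

**Reaching the Cycle from Rest.** First take $\epsilon=0$ and $Y\equiv1$. Let $j_0$ and $j_1$ be the smallest and largest ages in the support of $p$. We have $j_1\ge1$, because otherwise $K=(1-\beta^2)/|1-\beta e^{-\mathrm i\omega}|^2>0$. Define
$$\tilde u_t=\begin{cases}0,&t<0,\\ (1-\beta^{t+1})(0,0,1),&0\le t<s,\\ (1-\beta)\sum_{l\ge0}\beta^lU^*_{t-l},&t\ge s.\end{cases}$$
Prescribe the inputs $u^X_t=(\tilde u_t-\beta\tilde u_{t-1})/(1-\beta)$. They equal $(0,0,1)$ for $0\le t<s$ and $U_t^*$ for $t>s$. They produce the steps $X_{t+1}-X_t=\sum_jp_j\tilde u_{t-j}$.

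From time $t_1=s+j_1$ on, these are the steps of $X^*$. Choose $X_0$ so that $X_t=X_t^*$ for $t\ge t_1$. The points $X_0,\dots,X_{j_0}$ coincide and carry the same input. The last coordinates of $X_{j_0},\dots,X_{t_1-1}$ are negative and strictly increasing, so these points are distinct and lie off the cycle.

Near each of them, let $\varphi$ be linear with gradient $-u_t^X$. Join all the local definitions using cutoff functions with disjoint supports. For $\epsilon=0$, the state is then exactly at the fixed point at time $3s$. By continuity, $\mathcal V<\mathcal V_0/2$ at that time for small $\epsilon>0$ and all starting points near $(X_0,1)$. Now (18) gives convergence to the cycle.

**Random Ages.** Fix such an $\epsilon$, having taken $\mathcal V_0$ small enough that $\|g\|$ is bounded away from zero on $\{\mathcal V\le\mathcal V_0\}$. By continuity and (18), there is a tolerance such that perturbations below it at every step keep the iterates near the reference trajectory, and keep $\mathcal V\le\mathcal V_0$ from time $3s$ on. Until the tolerance is first exceeded, each perturbation is an average of $P$ conditionally independent, centered and uniformly bounded vectors. Hoeffding's inequality and a union bound over coordinates and times complete the proof. ∎

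### A.5 Proof of Proposition 1

Put $a=\eta L$. The mean iterates follow (1), so for large $|z|$,
$$\sum_t\mathbb Ex_t\,z^{-t}=\frac{x_0z}{z-1+\frac as\sum_{j<s}z^{-j}}.$$
The denominator does not vanish at $z=1$, and its zeros satisfy
$$s(z-2+z^{-1})=a(z^{-s}-1).$$
At a zero $z=e^{\mathrm i\omega}$ the left side is real and nonzero. This forces $z^s=-1$ and $a=2s\sin^2(\omega/2)$. At such a point, logarithmic differentiation gives $\operatorname{Re}(d\log a/d\log z)=s/2>0$. So every zero that meets the unit circle crosses it outward as $a$ increases.

A crossing occurs at $a=2s\sin^2(\pi/(2s))\le\pi^2/(2s)$. For every larger $a$ there is therefore a pole outside the unit circle, which proves the claim. ∎
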